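# Label Information Sets the Price of Sequential Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A local feature selector explains a prediction by revealing a few features of the input. It is *leakage-free* if the choice of features carries no information beyond their values. Selectors that read features sequentially have this property, and Oosterhuis et al. (2024) conjectured that, under full support, no others do. Known small examples contradict the literal conjecture, but leave open how much risk is lost by restricting to sequential selectors. In this work, we answer this question for independent and conditionally independent features. We compare a leakage-free selector that reveals $k$ features with sequential selectors that read $q$ features on average. For naive Bayes models, the worst-case excess risk over bounded losses is $\min\{1,\sqrt{k\,I(X;Y)/q}\}$ up to logarithmic factors, whenever $\operatorname{polylog}(q)\le k\le q$. For independent features, we determine it up to a further factor $\sqrt k$. In particular, $k^2/\varepsilon^2$ reads match any leakage-free classifier up to error $\varepsilon$, for any number of classes. For general losses, no budget polynomial in $k$ and $1/\varepsilon$ suffices, even if the features are fair coins.

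## 1 Introduction

Many interpretable models consist of two parts. A selector picks a few features of the input, and a predictor sees only those. As a running example, consider a hospital system that recommends a treatment and displays a handful of laboratory values as its reason. The physician would like to assume that the displayed values are all the evidence that was used. This assumption can fail, because the selector may encode the diagnosis in its choice of values to display (Jethani et al., 2021).

Oosterhuis et al. (2024) call this *leakage* and characterize the selectors that avoid it. They also give two ways to build such selectors. The first is a linear program over all leakage-free selectors, which is feasible only for very small problems. The second is *sequential* selection: the system opens one laboratory result at a time, chooses the next on the basis of what it has seen, and displays everything it opened. They conjecture that both approaches describe the same selectors when all combinations of feature values can occur.

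The two classes are in fact different, as is known under other names in the literatures on missing data and on query complexity. This alone need not worry the hospital, which might make up the difference by opening more results. The question that remains is quantitative: **how many features must a sequential selector read to do as well as an arbitrary leakage-free one?**

**Contributions.** In Section 4, we define the *price of sequential selection* and describe a greedy sequential procedure. In Section 5, we bound the price by $2k\sqrt{I(X;Y)/q}$ for independent features and by $4\sqrt{k\,I(X;Y)/q}$ for naive Bayes models, and we extend both bounds to latent variable models. The bounds hold for every bounded loss and do not involve the number of features or their alphabet sizes. In Section 6, we prove a lower bound of $\sqrt{k\,I(X;Y)/q}$, up to logarithmic factors, in both settings. This determines the price for naive Bayes models. It also shows that the known polynomial guarantees for Boolean functions of independent features do not extend to general decision problems.

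## 2 Related Work

**Leakage and missingness:** The leakage-free condition is the missing-at-random condition of Rubin (1976). Gill and Robins (1997) showed that some mechanisms satisfying it cannot be generated sequentially. For independent bits, Köhler-Schindler and Steif (2024) study such random sets under the name *local sets*, and show that they can be smaller on average than any subcube partition. We quantify what these differences cost in risk.

**Query complexity:** Deterministic leakage-free selectors are subcube partitions. They and their mixtures can be simulated with $O(k^2)$ reads (Jain et al., 2014), which is nearly optimal on worst-case inputs (Ambainis et al., 2016). General leakage-free selectors are the fractional partitions underlying the partition bound of Jain and Klauck (2010), and this simulation does not apply to them.

Closest to our upper bounds are Harsha et al. (2016) and Gavinsky et al. (2017), who prove that the partition bound is quadratically tight under product distributions. Smyth (2002) gives a related bound for approximate certificates. These results concern a noiseless Boolean label that is certified with small error. We allow noisy labels of any size, any bounded loss, selectors of any accuracy, and latent dependence between features. The contrast that we find between classification and selection from a large action set resembles the one between decision and search for quantum algorithms with a random oracle (Yamakawa and Zhandry, 2022).

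**Greedy acquisition:** Reading a feature with large conditional mutual information is a standard heuristic. Chen et al. (2015) analyze it for naive Bayes models against sequential competitors, with a guarantee that depends on a noise parameter. We bound its risk against all leakage-free competitors.

**Techniques:** Our other reading rule is the heavy-query rule of Impagliazzo and Rudich (1989) and Barak and Mahmoody (2009). Lemma 3 adapts the presampling method (Unruh, 2007; Coretti et al., 2018; Guo et al., 2021), using the density-restoring partitions of Göös et al. (2016, 2017). Lemma 4 is a non-sequential analogue of the subadditivity of Hellinger distance (Jayram, 2009). Proposition 2 compares two runs of a selector, as Benjamini et al. (2005) do for algorithms. The lower bound uses squared sums of Krawtchouk polynomials, a device from coding theory (McEliece et al., 1977). We prove all the versions that we need.

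## 3 Preliminaries

The features $X=(X_1,\dots,X_n)$ take values in a finite product space $\mathcal X$, and the label $Y$ takes values in a finite set. A decision maker picks an action $\alpha$ from a finite set and incurs a loss $\ell(\alpha,Y)\in[0,1]$. We write $\mathrm{TV}$ for total variation distance. Relative entropy $\mathrm{KL}$ and mutual information $I$ are measured in nats.

**Observations and selectors.** An *observation* $c$ consists of a set $S(c)\subseteq[n]$ and a value for each feature in that set. We write $|c|=|S(c)|$, and $x\in c$ if $x$ has these values. For a distribution $P$ on $\mathcal X$, we abbreviate $P(\{x:x\in c\})$ as $P(c)$.

A *selector* $\zeta$ uses $X$ and independent randomness to draw an observation $C$ with $X\in C$. We write $S=S(C)$. The selector has *budget* $k$ if $|S|\le k$ on every input, and *average budget* $k$ if $\mathbb E|S|\le k$. Its risk is
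$$R(\zeta)=\min_f\mathbb E\,\ell(f(C),Y).$$
Randomizing $f$ does not lower this minimum.

**Types of selectors.** We compare two classes.

- **(LF)** A selector is *leakage-free* if the probability of drawing $c$ is the same number $w(c)$ for all $x\in c$. Thus
$$\sum_{c\,\ni\, x}w(c)=1\qquad\text{for every }x\in\mathcal X.\tag{1}$$
When $X$ has full support, this is the characterization of Oosterhuis et al. (2024, Corollary 2.5).
- **(SEQ)** A selector is *sequential* if it reads features one at a time and outputs all that it has read. Whether it stops, and what it reads next, depend only on the values read so far and on independent randomness.

Every sequential selector is leakage-free. If a leakage-free selector is applied to an input with law $P$, its output has law
$$P^\zeta(c)=w(c)P(c).$$
By (1), this is a probability distribution for *every* $P$. Our upper bounds rest on this fact.

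## 4 The Price of Sequential Selection

We first recall a standard example that separates the two classes.

**Example (Leakage-free but not sequential).** Take three binary features with indices modulo 3. If $(x_i,x_{i+1})=(0,1)$ for some $i$, reveal this pair. Otherwise the features are all equal, and we reveal all three. The five possible observations partition $\{0,1\}^3$, so the selector is leakage-free. However, each feature stays hidden on some input, so no feature can be read first.

In this example, one additional read removes the difference. We therefore allow the sequential selector a larger budget.

**Definition (Price of sequential selection).** Given the law of $(X,Y)$, a loss, and a leakage-free selector $\zeta$, let
$$\Delta(q)=\inf\{R(\tau):\tau\text{ is sequential with average budget }q\}-R(\zeta).$$

An average budget $q$ can be turned into a budget $q/\varepsilon$ by stopping early. By Markov's inequality, this adds at most $\varepsilon$ to the risk.

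### 4.1 A greedy sequential procedure

Let $Z$ be a finite-valued variable given which the features are independent. In the running example, $Z$ could be the underlying condition of the patient. Independent features correspond to a constant $Z$, and naive Bayes models correspond to $Z=Y$.

Fix thresholds $\theta$ and $\theta'$. Let $t$ be the observation read so far. The procedure reads the first unread feature $i$ that satisfies one of two rules, and stops when there is none:

1. The feature is likely to be selected by $\zeta$, that is, $\Pr(i\in S\mid X\in t)>\theta$.
2. The feature is informative about $Z$, that is, $I(X_i;Z\mid X\in t)>\theta'$.

Let $T$ be the final observation. The procedure then imputes each unread feature independently from its marginal law given $T$, and runs $\zeta$ on the completed input. We call the result the *simulated observation* $\widetilde C$. Producing it requires no further reads.

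## 5 Sequential Selection Catches Up if the Label Carries Little Information

The simulated observation may consist entirely of imputed values. Nevertheless, it is nearly as useful as the real one.

**Theorem 1 (Information bounds the price).** *Let $\zeta$ be leakage-free and let $k,q>0$.*

*(a) If the features are independent and $\zeta$ has average budget $k$, then*
$$\Delta(q)\le 2k\sqrt{I(X;Y)/q}.$$

*(b) If the features are independent given $Y$ and $\zeta$ has budget $k$, then*
$$\Delta(q)\le 4\sqrt{k\,I(X;Y)/q}.$$

*(c) If the features are independent given $Z$ and $\zeta$ has budget $k$, then*
$$\Delta(q)\le 17\sqrt{k\,I(X;Z)/q}+3k\sqrt{I(X;Y\mid Z)/q}.$$

*In each case, the greedy procedure with suitable thresholds has average budget $q$, and the right-hand side bounds the total variation distance between $(Y,C)$ and $(Y,\widetilde C)$.*

*Proof (Sketch).* Each use of rule 1 uncovers more than $\theta$ elements of $S$ in expectation. Each use of rule 2 gains more than $\theta'$ nats about $Z$. This bounds the number of reads. Once the procedure stops, Lemma 4 below shows that the law of $C$ hardly depends on $Z$. Lemma 3 shows that, given $Z$, it hardly depends on $Y$. The full proof is in Appendix A. ∎

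Since the guarantee is in total variation, one procedure serves all losses, as in the comparison of experiments of Le Cam (1964). In case (a), the procedure does not depend on the label. In case (b), the features it reads do not depend on $\zeta$, so greedy acquisition competes with all leakage-free selectors of budget $k$ at once.

For ordinary classification, the information term in (a) can be dropped.

**Proposition 2 (Classification has a quadratic price).** *Let the features be independent, let $\zeta$ be leakage-free with average budget $k$, and let $\ell(\alpha,y)=\mathbf 1[\alpha\ne y]$. Then $\Delta(q)\le k/\sqrt q$, for any number of classes.*

We now state the two lemmas behind Theorem 1.

### 5.1 Selectors that rarely reveal any given feature

When rule 1 no longer applies, the selector spreads its attention over many unread features. Such a selector cannot detect a change of the input law that has small relative entropy, even if the change makes the features dependent.

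**Lemma 3 (Spread selectors are insensitive).** *Let $\mu$ be a product distribution and let $\zeta$ be leakage-free. Suppose that $\theta>0$, $\eta\geq 0$, and*
$$\mu^\zeta(S\cap B\neq\varnothing)\le\eta+\theta|B|\qquad\text{for all }B\subseteq[n].$$
*Then every distribution $P\ll\mu$ satisfies*
$$\mathrm{TV}(P^\zeta,\mu^\zeta)\le\eta+2\sqrt{\theta\,\kappa\,\mathrm{KL}(P\|\mu)},\qquad\text{where }\kappa=\mathbb E_{P^\zeta}|S|.$$

### 5.2 Features that are individually uninformative

When rule 2 no longer applies, each unread feature says little about $Z$. One might fear that a non-sequential selector finds exactly those features that are informative for the realized value of $Z$. The next lemma excludes this, because its selection probabilities are computed under a reference law that we may choose independently of that value.

**Lemma 4 (Comparing product laws).** *Let $\mu$ and $\nu$ be product distributions, let $\zeta$ be leakage-free, and let $\delta_i=\nu^\zeta(i\in S)$. Then*
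$$\mathrm{TV}(\mu^\zeta,\nu^\zeta)\le 4\Big(\sum_i\delta_i\,\mathrm{KL}(\mu_i\|\nu_i)\Big)^{1/2}.$$

## 6 Informative Labels Can Keep Sequential Selection Behind

Deterministic selectors can be simulated with $O(k^2)$ reads for every label. Together with Proposition 2, this might suggest that the information terms in Theorem 1 are artifacts of the proof. They are not.

**Theorem 5 (The information term is necessary).** *There are constants $c_0,C_0>0$ with the following property. Let $q\ge C_0$ and $C_0(\log q)^{10}\le k\le q$ be integers, and let $J>0$. In each of the settings*

*(a) the features are independent fair coins,*

*(b) the features have full support and are independent given $Y$,*

*there are a law with $I(X;Y)\le J$, a loss, and a leakage-free selector with budget $k$ such that*
$$\Delta(q)\ \ge\ \frac{c_0}{(\log q)^{18}}\,\min\Big\{1,\sqrt{kJ/q}\Big\}.$$

In terms of the running example, the hospital has a large catalogue of treatments. Each treatment suits a particular pattern in a few biomarkers, and the task is to pick one that suits the patient. The next lemma constructs a catalogue for which the two classes of selectors differ.

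**Lemma 6 (A catalogue that favors non-sequential selection).** *Let $L$ be a sufficiently large integer, let $r=L^{10}$ and $r\le N\le 2^L$, and let $U$ be uniform on $\{\pm1\}^N$. There is a set $\mathcal D\subseteq\{-1,0,1\}^N$ of vectors with at most $r$ nonzero entries such that:*

*(i) Some leakage-free selector with budget $r$, followed by a rule that chooses $\sigma\in\mathcal D$, achieves $\mathbb E\langle\sigma,U\rangle\ge L^7/3$.*

*(ii) Let $v\in[-1,1]^N$. Every randomized procedure that sequentially reads $q'$ coordinates of $U$ on average and then chooses $\sigma\in\mathcal D$ satisfies*
$$\mathbb E\sum_i\sigma_iv_iU_i\le 2L^{11/2}+2r^2q'/N.$$

*Proof (Sketch).* We draw the catalogue at random. Each entry is selected with a weight that is a nonnegative polynomial in its own coordinates and that favors a good match. The degree of this polynomial is much smaller than $r$. The catalogue can therefore be large enough for the nonconstant monomials to nearly cancel, and a small correction makes (1) exact. At the same time, it can be so small that any modest set of coordinates has a large overlap with only a few entries. A sequential procedure thus gets to try only a few. The full proof is in Appendix B. ∎

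**Corollary 7 (The worst-case price).** *For $k$ and $q$ as in Theorem 5, consider the supremum of $\Delta(q)$ over naive Bayes models with $I(X;Y)\le J$, losses in $[0,1]$, and leakage-free selectors with budget $k$. It equals $\min\{1,\sqrt{kJ/q}\}$ up to a factor polylogarithmic in $q$. Moreover, for fair coin features, excess risk $\Omega(k^{-2})$ can persist with $q=2^{\Omega(k^{1/10})}$ reads.*

The first claim combines Theorems 1(b) and 5(b). The second is Theorem 5(a) with $k=\lceil C_0(\log q)^{10}\rceil$ and $J=q$.

## 7 Discussion and Future Work

For the models studied here, the conjecture of Oosterhuis et al. (2024) holds approximately, with a budget that grows linearly in the information between features and label. In general, this growth cannot be avoided.

Our bounds match up to logarithmic factors for naive Bayes models. For independent features they match in $I(X;Y)$ and $q$, but differ by a factor $\sqrt k$, which we have not closed. We made no attempt to optimize the logarithmic factors. The greedy procedure also assumes that the distribution is known. It would be useful to understand how much data is needed to estimate its two rules.

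**Practical Insight.** For classification with independent features or with a naive Bayes model, a sequential selector with a polynomially larger budget loses little against any leakage-free method. For recommendation from a large catalogue, the restriction to sequential selection can be costly.

## A Proofs of Section 5

We repeatedly use that $\mathrm{TV}(P,Q)=\sum_c(P(c)-Q(c))_+$ for probability distributions $P$ and $Q$. A one-sided comparison of probabilities is therefore enough.

### A.1 Proof of Lemma 3

Fix $\gamma>0$.

**Step 1 (Decomposing $P$).** We construct observations $d_1,d_2,\dots$ in turn. Let $\pi_j$ be the unnormalized restriction of $P$ to the inputs outside $d_1,\dots,d_{j-1}$, and let $\omega_j=\pi_j(\mathcal X)$. While $\omega_j>0$, choose $d_j$ to maximize
$$e^{-\gamma|d|}\,\pi_j(d)/\mu(d)$$
over observations $d$ with $\mu(d)>0$. The empty observation attains the value $\omega_j$. Hence $p_j:=\pi_j(d_j)>0$, the construction terminates, and
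$$\gamma|d_j|\le\log\frac{p_j}{\mu(d_j)}+\log\frac1{\omega_j}.\tag{2}$$
Let $P_j$ be $\pi_j$ conditioned on $d_j$, and let $\mu_j$ be $\mu$ conditioned on $d_j$. Then $P=\sum_jp_jP_j$.

The sets $D_j=d_j\setminus\bigcup_{l<j}d_l$ are disjoint, with $P(D_j)=p_j$ and $\mu(D_j)\le\mu(d_j)$. The log-sum inequality therefore gives
$$\sum_jp_j\log\frac{p_j}{\mu(d_j)}\le\mathrm{KL}(P\|\mu).$$
Since $p_j=\omega_j-\omega_{j+1}$, we also have $\sum_jp_j\log(1/\omega_j)\le\int_0^1\log(1/\omega)\,d\omega=1$. Averaging (2) yields
$$\sum_jp_j|d_j|\le\frac{\mathrm{KL}(P\|\mu)+1}{\gamma}.\tag{3}$$

**Step 2 (Comparing $P_j^\zeta$ with $\mu_j^\zeta$).** We claim that $P_j(c)\le e^{\gamma|c|}\mu_j(c)$ for every observation $c$. If $\mu(c\cap d_j)=0$, both sides vanish. Otherwise $c\cap d_j$ is an observation of size at most $|c|+|d_j|$, and the claim follows from the maximality of $d_j$. Consequently,
$$\mathrm{TV}(P_j^\zeta,\mu_j^\zeta)\le\sum_cw(c)P_j(c)\big(1-e^{-\gamma|c|}\big)\le\gamma\,\mathbb E_{P_j^\zeta}|S|.$$

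**Step 3 (Comparing $\mu_j^\zeta$ with $\mu^\zeta$).** If $S(c)$ is disjoint from $S(d_j)$, then $\mu_j(c)=\mu(c)$ by independence. Hence
$$\mathrm{TV}(\mu^\zeta,\mu_j^\zeta)\le\mu^\zeta\big(S\cap S(d_j)\ne\varnothing\big)\le\eta+\theta|d_j|.$$
Combining Steps 2 and 3 with convexity and (3), we obtain
$$\mathrm{TV}(P^\zeta,\mu^\zeta)\le\eta+\gamma\kappa+\frac{\theta\,(\mathrm{KL}(P\|\mu)+1)}{\gamma}.\tag{4}$$

**Step 4 (Removing the additive constant).** On $\mathcal X^M$, consider the selector that picks one of the $M$ copies uniformly at random and applies $\zeta$ to it. This selector is leakage-free. We apply (4) to it with the laws $P^{\otimes M}$ and $\mu^{\otimes M}$.

The total variation distance and $\kappa$ are unchanged. The relative entropy is multiplied by $M$. The hypothesis of the lemma holds with $\eta$ and $\theta/M$, by averaging it over the copies. Thus (4) holds with $1/M$ in place of the additive $1$. Letting $M\to\infty$ and taking the infimum over $\gamma$ proves the lemma. ∎

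### A.2 Proof of Lemma 4

All expectations are taken with $X\sim\nu$ and with $C$ drawn by $\zeta$.

**Step 1 (Wald identities).** The probability $\Pr(i\notin S\mid X=x)$ is a sum of terms $w(c)\mathbf 1[x\in c]$ with $i\notin S(c)$, so it does not depend on $x_i$. Therefore, for every function $g$,
$$\mathbb E\big[\mathbf 1[i\in S]\,g(X_i)\big]=\delta_i\,\mathbb E g(X_i).\tag{5}$$
For $i\ne j$, write
$$\mathbf 1[i,j\in S]=1-\mathbf 1[i\notin S]-\mathbf 1[j\notin S]+\mathbf 1[i\notin S,\ j\notin S].$$
Given $X$, the expectation of each term on the right is free of $X_i$ or free of $X_j$. For centered variables $b_i=b_i(X_i)$, it follows that $\mathbb E[\mathbf 1[i,j\in S]\,b_ib_j]=0$. Hence
$$\mathbb E\Big(\sum_{i\in S}b_i\Big)^2=\sum_i\delta_i\,\mathbb Eb_i^2.\tag{6}$$

**Step 2 (The likelihood ratio).** Define
$$h_i^2=\sum_{x_i}\Big(\sqrt{\mu_i(x_i)}-\sqrt{\nu_i(x_i)}\Big)^2,\qquad\phi_i=\sqrt{\frac{\mu_i(X_i)}{\nu_i(X_i)}}-1,\qquad D=\sum_i\delta_ih_i^2.$$
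Then $\mathbb E\phi_i=-h_i^2/2$ and $\mathbb E\phi_i^2\le h_i^2$. Let $V=\sum_{i\in S}\phi_i$ and $Q=\sum_{i\in S}\phi_i^2$. By (5), $\mathbb EQ\le D$. By (6) with $b_i=\phi_i+h_i^2/2$, we have $\mathbb E|V|\le\sqrt D+D/2$.

The weights $w(c)$ cancel in the likelihood ratio, so
$$\mathrm{TV}(\nu^\zeta,\mu^\zeta)=\mathbb E\Big(1-\prod_{i\in S}(1+\phi_i)^2\Big)_+.$$
The integrand is at most $2|V|+4Q$. This is immediate if $Q\ge1/4$. Otherwise $|\phi_i|<1/2$ for all $i\in S$, and it follows from $\log(1+\phi_i)\ge\phi_i-\phi_i^2$ and $1-e^y\le-y$. Thus
$$\mathrm{TV}(\nu^\zeta,\mu^\zeta)\le\min\{1,\,2\sqrt D+5D\}\le4\sqrt D.$$
The standard inequality $h_i^2\le\mathrm{KL}(\mu_i\|\nu_i)$ completes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1 (Number of reads).** The reading phase is a deterministic decision tree, and it reaches the node $t$ exactly when $X\in t$. Let $i(t)$ be the feature read at an internal node $t$. No feature is read twice along a path, so
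$$\sum_t\Pr(X\in t)\,\Pr(i(t)\in S\mid X\in t)\le\mathbb E|S|\le k.$$
By the chain rule and data processing,
$$\sum_t\Pr(X\in t)\,I(X_{i(t)};Z\mid X\in t)=I(T;Z)\le I(X;Z).$$
On average, rule 1 is therefore used at most $k/\theta$ times, and rule 2 at most $I(X;Z)/\theta'$ times. Rule 1 is never used if $\theta\ge1$, and rule 2 is never used if $I(X;Z)=0$.

**Step 2 (Restricting to a leaf).** Fix a leaf $t$ of positive probability, with set of unread features $F$. For an observation $c'$ on $F$, let $w_t(c')$ be the sum of $w(c)$ over all $c$ that are compatible with $t$ and whose restriction to $F$ is $c'$. These weights satisfy (1) on the unread features. They define a leakage-free selector $\zeta_t$ that reveals $S\cap F$.

For an input in $t$, we can generate $C$ by drawing $C'$ from $\zeta_t$ and then choosing a compatible extension $c$ with probability $w(c)/w_t(C')$. The second draw does not involve $X_F$. It thus suffices to compare output laws of $\zeta_t$. We write $P^*$ for $P^{\zeta_t}$.

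Conditionally on $T=t$, consider the following laws of $X_F$:

- its law $\bar P$, and the product $\nu$ of the marginals of $\bar P$;
- its law $\mu_z$ given $Z=z$, which is a product distribution;
- its law $P_{y,z}$ given $Y=y$ and $Z=z$.

Given $(T,Y,Z)=(t,y,z)$, the restrictions of $C$ and $\widetilde C$ to $F$ have laws $P_{y,z}^*$ and $\nu^*$. Hence
$$\mathrm{TV}\big((Y,C),(Y,\widetilde C)\big)\le\mathbb E\,\mathrm{TV}(P_{Y,Z}^*,\nu^*).\tag{7}$$
Here and below, expectations also average over the leaf.

**Step 3 (Dependence on $Z$).** Let $e=\mathbb E\,\mathrm{TV}(\mu_Z^*,\nu^*)$. If $Z$ is constant, then $\mu_Z=\nu$ and $e=0$. Otherwise we are in case (b) or (c), so $\zeta$ has budget $k$ and the numbers $\delta_i=\nu^*(i\in S)$ sum to at most $k$. They do not depend on $z$. Since rule 2 fails at the leaf, every $i\in F$ satisfies
$$\mathbb E\big[\mathrm{KL}(\mu_{Z,i}\|\nu_i)\mid T=t\big]=I(X_i;Z\mid X\in t)\le\theta'.$$
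Lemma 4 and Jensen's inequality give
$$e\le4\sqrt{k\theta'}.\tag{8}$$

**Step 4 (Dependence on $Y$ given $Z$).** Let $\eta_z=\mathrm{TV}(\mu_z^*,\bar P^*)$. Since $\bar P^*$ is the average of the $\mu_z^*$, convexity and the triangle inequality give $\mathbb E\eta_Z\le2e$. Since rule 1 fails at the leaf, every $B\subseteq F$ satisfies
$$\mu_z^*(S\cap B\ne\varnothing)\le\eta_z+\bar P^*(S\cap B\ne\varnothing)\le\eta_z+\theta|B|.$$
We apply Lemma 3 to $P_{y,z}$ and $\mu_z$. The resulting quantity $\kappa$ has mean at most $k$. The relative entropy has mean $I(X;Y\mid Z,T)$, which is at most $I(X;Y\mid Z)$ because $T$ is a function of $X$. The Cauchy–Schwarz and triangle inequalities now give
$$\mathbb E\,\mathrm{TV}(P_{Y,Z}^*,\nu^*)\le3e+2\sqrt{\theta\,k\,I(X;Y\mid Z)}.\tag{9}$$

**Step 5 (Choosing the thresholds).**

- For (a), take $Z$ constant, $\theta=k/q$ and $\theta'=0$. Use (9) with $e=0$.
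- For (b), take $Z=Y$, $\theta=1$ and $\theta'=I(X;Y)/q$. Then $P_{Y,Z}=\mu_Z$, so the right-hand side of (7) equals $e$. Use (8).
- For (c), take $\theta=2k/q$ and $\theta'=2I(X;Z)/q$. Use (8) and (9), noting that $12\sqrt2<17$ and $2\sqrt2<3$.

In each case, Step 1 gives average budget $q$, and (7) gives the claimed total variation bound. Finally, let $f$ attain $R(\zeta)$. Then $f(\widetilde C)$ is a randomized rule based on $T$. Since the loss lies in $[0,1]$, its risk exceeds $R(\zeta)$ by at most that bound. ∎

### A.4 Proof of Proposition 2

We use the procedure of Theorem 1(a), with $\theta=k/q$. Fix a leaf $t$ with set of unread features $F$. Let $\mu$ be the law of the whole vector $X$ given $X\in t$, which is a product distribution. Let $f$ attain $R(\zeta)$, let $p(x)$ be the probability vector of $f(C)$ given $X=x$, and let $\bar p=\mathbb E_\mu p(X)$. Then
$$\mathbb E_\mu\|p(X)-\bar p\|_2^2=\sum_{c,c'}w(c)w(c')\,\mathbf 1[f(c)=f(c')]\,\big(\mu(c\cap c')-\mu(c)\mu(c')\big).$$
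Write $c\sim c'$ if $S(c)\cap S(c')\cap F\ne\varnothing$. For all other pairs, $\mu(c\cap c')=\mu(c)\mu(c')$. By (1), both $w(c)w(c')\mu(c\cap c')$ and $w(c)w(c')\mu(c)\mu(c')$ sum to one over all pairs. Their sums over the pairs with $c\sim c'$ must therefore agree. It follows that
$$\begin{aligned}\mathbb E_\mu\|p(X)-\bar p\|_2^2&\le\sum_{c\sim c'}w(c)w(c')\mu(c\cap c')=\sum_{c\sim c'}\mu^\zeta(c)\mu^\zeta(c')\\&\le\sum_{i\in F}\mu^\zeta(i\in S)^2\le\theta\,\mathbb E\big[|S|\mid T=t\big].\end{aligned}$$

Let $\lambda(x)$ be the probability vector of $Y$ given $X=x$, so that $\|\lambda(x)\|_2\le1$. At the leaf, $f(\widetilde C)$ has law $\bar p$ and is independent of $Y$. The loss in accuracy is thus
$$\mathbb E_\mu\langle p(X)-\bar p,\lambda(X)\rangle\le\mathbb E_\mu\|p(X)-\bar p\|_2.$$
Averaging over leaves and applying Jensen's inequality gives $\Delta(q)\le\sqrt{\theta k}=k/\sqrt q$. ∎

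## B Proofs of Section 6

### B.1 Proof of Lemma 6

Set $a=L^4$, $m=2^{4aL+4}$ and $s=4aL+7$. For $A\subseteq[N]$, write $\chi_A(u)=\prod_{i\in A}u_i$ and $\hat g(A)=\mathbb E[g(U)\chi_A(U)]$.

**Step 1 (A low-degree weight).** For $\sigma\in\{-1,0,1\}^N$ with exactly $r$ nonzero entries, define
$$e_l(u)=\binom rl^{-1/2}\sum_{A\subseteq\operatorname{supp}\sigma,\ |A|=l}\ \prod_{i\in A}\sigma_iu_i,\qquad g_\sigma=\tfrac12(e_{a-1}+e_a)^2.$$
The functions $e_l$ are orthonormal. Hence $g_\sigma$ is nonnegative with mean one, which implies $|\hat g_\sigma(A)|\le1$. It has degree at most $2a$ and depends only on the coordinates in $\operatorname{supp}\sigma$.

The functions $\langle\sigma,u\rangle e_l(u)^2$ are odd, so they have mean zero. In the remaining cross term, only pairs consisting of an $a$-set and one of its $(a-1)$-subsets contribute. Therefore
$$\mathbb E\big[\langle\sigma,U\rangle g_\sigma(U)\big]=\frac{a\binom ra}{\sqrt{\binom r{a-1}\binom ra}}=\sqrt{a(r-a+1)}.\tag{10}$$

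**Step 2 (A random catalogue).** Draw $\sigma^1,\dots,\sigma^m$ independently, each with a uniformly random support of size $r$ and uniformly random signs. Let
$$G=\frac1m\sum_jg_{\sigma^j},\qquad\beta=\sum_{A\ne\varnothing}|\hat G(A)|.$$
We show that, with positive probability, both of the following hold.

- **(P1)** $\beta\le1$.
- **(P2)** For every $B\subseteq[N]$ with $|B|\le N/(2r)$, fewer than $N$ indices $j$ satisfy $|B\cap\operatorname{supp}\sigma^j|\ge s$.

For $A\neq\varnothing$, the coefficients $\hat g_{\sigma^j}(A)$ are independent and bounded by one. They are centered because the signs are random. Hence $\mathbb E|\hat G(A)|\le m^{-1/2}$. There are at most $N^{2a}\le2^{2aL}$ nonempty sets of size at most $2a$. Thus $\mathbb E\beta\le1/4$, and (P1) fails with probability at most $1/4$.

For fixed $B$ and $j$, the overlap is at least $s$ with probability at most $\binom rs(|B|/N)^s\le2^{-s}$. This happens for $N$ or more indices with probability at most $(m2^{-s})^N=8^{-N}$. By a union bound over $B$, (P2) fails with probability at most $4^{-N}$.

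We fix a draw that satisfies both properties and let $\mathcal D=\{0,\sigma^1,\dots,\sigma^m\}$.

**Step 3 (Proof of (i)).** On input $u$, the selector takes one of the following options:

- For each $j$, it reveals $\operatorname{supp}\sigma^j$ with probability $\dfrac{g_{\sigma^j}(u)}{m(1+\beta)}$.
- For each $A$ with $1\le|A|\le2a$, it reveals $A$ with probability $\dfrac{|\hat G(A)|-\hat G(A)\chi_A(u)}{1+\beta}$.

These probabilities are nonnegative, and their sum is
$$\frac{G(u)+\beta-(G(u)-1)}{1+\beta}=1.$$
Each depends only on the coordinates that the option reveals. The selector is therefore leakage-free, with budget $r$.

The rule chooses the $\sigma\in\mathcal D$ that maximizes $\langle\sigma,u\rangle$ among those supported in the revealed set. Its score is always nonnegative, and it is at least $\langle\sigma^j,u\rangle$ when option $j$ is taken. By (10) and (P1),
$$\mathbb E\langle\sigma,U\rangle\ge\tfrac12\sqrt{a(r-a+1)}\ge\tfrac12\sqrt{ar/2}\ge L^7/3.$$

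**Step 4 (Proof of (ii)).** We modify the procedure so that it stops and outputs $0$ if it is about to exceed $N/(2r)$ reads. By Markov's inequality, this happens with probability at most $2rq'/N$. The expected score thus changes by at most $2r^2q'/N$.

In the modified procedure, we *register* the index $j$ at the first moment when $s$ coordinates of $\operatorname{supp}\sigma^j$ have been read, breaking ties by index. At the end, we also register the output if it has not been registered. By (P2), there are at most $N$ registrations.

Let $\sigma$ be the vector of the $l$-th registration, and let $W_l$ be the sum of $\sigma_iv_iU_i$ over the coordinates that are unread at that moment. Set $W_l=0$ if there is no $l$-th registration. Given the internal randomness and the history up to that moment, the unread coordinates are independent fair signs. Hence $\mathbb Ee^{\lambda W_l}\le e^{\lambda^2r/2}$ for all $\lambda$, and
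$$\mathbb E\max_{l\le N}W_l\le\inf_{\lambda>0}\frac{\log N+\lambda^2r/2}{\lambda}=\sqrt{2r\log N}.$$
At most $s$ coordinates of the output's support had been read when it was registered. Its score is therefore at most $s+\max_lW_l$. For large $L$, we have $s+\sqrt{2r\log N}\le2L^{11/2}$, which proves (ii). ∎

### B.2 Proof of Theorem 5

**Step 1 (Parameters).** Let
$$L=\lceil2\log_2q\rceil,\quad r=L^{10},\quad b=\lfloor k/r\rfloor-1,\quad N=\lceil2r^2q/b\rceil,\quad\rho=\min\{1/2,\sqrt{J/N}\}.$$
For $C_0$ large enough, $L$ is large and $k\ge3r$. Then $b\ge\max\{2,k/(3r)\}$ and
$$r\le N\le7r^3q/k\le2^L.$$
Let $\mathcal D$ be the catalogue of Lemma 6. In both settings, the label $Y$ is uniform on $\{\pm1\}^N$, the action set is $\mathcal D$, and the loss is
$$\ell(\sigma,y)=\frac12-\frac{\langle\sigma,y\rangle}{2r}\in[0,1].$$
We call $\mathbb E\langle\sigma,Y\rangle/\rho$ the *score* of a selector and a decision rule. A *noisy copy* of a sign agrees with it with probability $(1+\rho)/2$, using independent noise. A fair sign and its noisy copy have mutual information at most $\rho^2$.

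The features will form $N$ blocks of size at most $b+1$. Block $i$ will determine a sign $U_i$, and $U$ will be uniform. We apply the selector and the rule of Lemma 6(i) to $U$, revealing a whole block in place of each coordinate. This gives a leakage-free selector with budget $r(b+1)\le k$.

**Step 2 (Independent features).** Let each block consist of $b$ independent fair signs. Let $U_i$ be their product, and let $Y_i$ be a noisy copy of $U_i$. Then $I(X;Y)\le N\rho^2\le J$ and $\mathbb E[Y\mid X]=\rho U$. The leakage-free selector has score at least $L^7/3$.

A sequential selector for $X$ can be simulated with sequential access to $U$. We answer its first $b-1$ reads in a block with fresh fair signs, and read $U_i$ only to answer the last one. An average budget $q$ thus leads to at most $q/b$ reads of $U$ on average. By Lemma 6(ii) with $v=(1,\dots,1)$, the score is at most $2L^{11/2}+1$.

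**Step 3 (Naive Bayes features).** Given $Y$, all features are independent. Block $i$ contains $b$ *signal* features. Each is $0$ with probability $1-1/b$, and otherwise is a noisy copy of $Y_i$. The block also contains one fair sign that is independent of everything else. The features have full support. By conditional independence, $I(X;Y)$ is at most the sum of the informations of the single features, so
$$I(X;Y)\le Nb\cdot\rho^2/b\le J.$$

Let $U_i$ be the first nonzero signal feature of block $i$, or the additional sign if there is none. Then $U$ is uniform and
$$\mathbb E[Y\mid U]=\big(1-(1-1/b)^b\big)\rho\,U.$$
The factor in parentheses is at least $1/2$. The chosen action depends on $X$ only through $U$, so the leakage-free selector has score at least $L^7/6$.

We now bound the score of a sequential selector. Let $K_i$ be the number of nonzero signal features in block $i$, and let $\Sigma_i$ be their sum. Bayes' rule gives $\mathbb E[Y_i\mid X]=\tanh(\Sigma_i\operatorname{artanh}\rho)$. By subadditivity of $\tanh$ on $[0,\infty)$, this has absolute value at most $\rho K_i$.

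The law of $X$ is unchanged if the signal features of any block are negated. We may therefore generate $X$ from a copy $X'$ of itself, by multiplying the signal features of block $i$ by an independent fair sign $\xi_i$. Then
$$\mathbb E[Y_i\mid X]=\rho\,v_i\,\xi_i,$$
where $v_i$ and $K_i$ are functions of $X'$ and $|v_i|\le K_i$. The score equals $\mathbb E\sum_i\sigma_iv_i\xi_i$.

Given $X'$, the selector is a sequential procedure for $\xi$. It needs $\xi_i$ only when it meets a nonzero signal feature of block $i$. Given the selector's own history, each newly read signal feature is nonzero with probability $1/b$. Averaged over $X'$, it therefore reads at most $q/b$ coordinates of $\xi$.

When $\max_iK_i\le L$, we apply Lemma 6(ii) conditionally on $X'$, with weights $v/L$. These cases contribute at most $L(2L^{11/2}+1)$ to the score. The remaining cases contribute at most
$$r\sum_i\mathbb E\big[K_i\,\mathbf 1[K_i>L]\big]\le rN(L+1)\,\mathbb E\binom{K_1}{L+1}\le\frac{rN}{L!}\le1.$$
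Here we used $\mathbb E\binom{K_1}{L+1}=\binom b{L+1}b^{-(L+1)}\le1/(L+1)!$, together with $N\le 2^L$ and the fact that $L$ is large.

**Step 4 (Conclusion).** In both settings, the leakage-free selector has score at least $L^7/6$. For large $L$, every sequential selector with average budget $q$ has score at most $L^7/12$. Therefore
$$\Delta(q)\ge\frac{\rho}{2r}\cdot\frac{L^7}{12}=\frac{\rho}{24L^3}.$$
Since $N\le7L^{30}q/k$, we have $\rho\ge\min\{1,\sqrt{kJ/q}\}/(\sqrt7\,L^{15})$. As $L=O(\log q)$, the theorem follows. ∎
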